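# The Price of a Shell: Proper Learning of Nested Differences with Malicious Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how the efficiently tolerable rate of malicious noise for nested differences depends on the number of shells in the hypothesis. Auer showed that a target with $K$ shells from an intersection-closed class of VC-dimension $d$ can be learned at a noise rate of order $\epsilon/d$ with $2K$ shells, and of order $\epsilon/(Kd)$ with $K$ shells. We give an algorithm which uses $K+s$ shells and tolerates a rate of order $\epsilon/\min\{M,h\}$, where $h=d\,(1+\frac{K}{s+1+\epsilon K})$ and $M$ is the mistake bound of the Closure Algorithm. For monomials and linear sub-spaces this removes the factor $K$ from proper learning. For axis-parallel rectangles the factor cannot be removed. Unless $\mathrm{NP}=\mathrm{RP}$, the rate $\epsilon/h$ is optimal up to an arbitrarily small power of $d$, for every $s$ and all $K$ and $1/\epsilon$ polynomially related to $d$.

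## 1 Introduction and preliminaries

Nested differences of intersection-closed classes were introduced to learning theory by Helmbold, Sloan, and Warmuth [13]. In the absence of noise their algorithm never uses more shells than the target. Auer [3] showed that one can tolerate malicious noise at a rate independent of the number $K$ of shells of the target, but his hypothesis has $2K$ shells. He remarks that a variant with $K$ shells loses a factor $K$ in the noise rate [3, Remark 2.2]. We ask whether this loss is real, and how much noise tolerance each spare shell buys.

The answer is governed by the quantity

$$h=h(d,K,s,\epsilon)=d\left(1+\frac{K}{s+1+\epsilon K}\right), \tag{1}$$

where $s$ is the number of spare shells. It also separates the three standard examples of intersection-closed classes. For proper learning ($s=0$) in dimension $d$, the tolerable noise rates have the following orders.

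| Underlying class | From [3] | This paper |
|---|---|---|
| monomials, linear sub-spaces | $\epsilon/(Kd)$ | $\epsilon/d$ |
| axis-parallel rectangles | $\epsilon/(Kd)$ | $\max\{\epsilon/(Kd),\ \epsilon^2/d\}$ |

Section 2 presents the algorithms. Section 3 contains the matching hardness results, and in particular our main theorem: for rectangles the entire trade-off (1) is essentially optimal.

### 1.1 Learning model

We use the malicious PAC model of Valiant [18] and Kearns and Li [14]. There are a target concept $C\subseteq X$ and a distribution $\mathcal D$ on $X$. Independently for each example, with probability $\eta$ an adversary supplies an arbitrary labeled point. Otherwise the point is drawn from $\mathcal D$ and labeled $+$ or $-$ by $C$.

**Definition 1.1** *An algorithm $(\epsilon,\delta)$-learns a class at noise rate $\eta$ if, for every target $C$ in the class, every $\mathcal D$, and every adversary, its hypothesis $H$ satisfies $\mathcal D\{x:H(x)\ne C(x)\}<\epsilon$ with probability at least $1-\delta$.*

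Samples are multi-sets, and repeated occurrences count as different examples.

### 1.2 Intersection-closed classes

Throughout, $\mathcal C$ is a class of subsets of $X$ which contains $\emptyset$ and $X$ and is closed under arbitrary intersections. We write $\mathrm{CL}(T)$ for the smallest concept containing the points of $T$, ignoring labels. A basis $\mathrm{Bas}(T)$ of a finite set $T$ is a minimal subset with the same closure.

The mistake bound $M$ of the Closure Algorithm is the supremum of the lengths of sequences in which each point lies outside the closure of its predecessors. For monomials over $d$ variables and for linear sub-spaces of a $d$-dimensional space we have $M\le d+1$. For the class $\mathcal R_d$ of axis-parallel rectangles in $\mathbf R^d$ we have $M=\infty$. Its VC-dimension is $2d$, so using the dimension in place of the VC-dimension in (1) affects only constants.

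### 1.3 Nested differences

We write $\langle C_1,\dots,C_K\rangle=C_1\setminus(C_2\setminus\cdots(C_{K-1}\setminus C_K))$ and call the $C_i\in\mathcal C$ its *shells*. These concepts form the class $\mathcal C^{(K)}$, and $\mathcal C^{(\infty)}=\bigcup_K\mathcal C^{(K)}$. Empty shells are allowed, and hypotheses are given as lists of shells.

After intersecting each shell with its predecessors we may assume $C_1\supseteq\cdots\supseteq C_K$. The *level* of a point is the number of shells containing it. A point of level $i$ receives the label $\ell_i$, which is $+$ for odd $i$ and $-$ for even $i$.

**Lemma 1.2 ([13])** *If $\mathcal C$ has VC-dimension $d$, then every basis has at most $d$ elements and $\mathcal C^{(K)}$ has VC-dimension at most $Kd$.*

A *ladder* is a sequence $B_1,\dots,B_k$ of non-empty sets of examples such that the examples in $B_i$ have label $\ell_i$ and $\mathrm{CL}(B_1)\supseteq\cdots\supseteq\mathrm{CL}(B_k)$. The sets need not be disjoint. The next lemma is a form of [3, Lemma 2.5]. We give a proof which we will extend in Section 3.

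**Lemma 1.3** *Every $C\in\mathcal C^{(K)}$ misclassifies an example in at least $(k-K)/2$ of the sets of a ladder of length $k$.*

**Proof.** Let $\lambda_i$ be the least level of an example in $B_i$, let $\lambda_0=0$, and put $a_i=\lceil(i-\lambda_i)/2\rceil$. A shell containing $B_{i-1}$ also contains $B_i$. Hence $\lambda_i\ge\lambda_{i-1}\ge i-1-2a_{i-1}$, which gives $a_i\le a_{i-1}+1$. If $B_i$ is classified correctly, then $\lambda_i\equiv i\pmod 2$, so $\lambda_i\ge i-2a_{i-1}$ and $a_i\le a_{i-1}$. Finally, $a_0=0$ and $a_k\ge(k-K)/2$. □

## 2 Learning with few spare shells

We combine two algorithms. Like Auer's, both repeatedly discard a ladder which must contain noise.

Algorithm SharedLadder (Figure 1) uses no spare shells. It builds a ladder from the inside outwards and reuses the examples of the inner sets in the outer sets. The size of this ladder does not depend on $K$.

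```
Input: sample S, number K.
1. S_1 := the positive examples of S.
   FOR i = 2,...,K+1:
      S_i := the examples of S with label l_i in CL(S_{i-1}).
2. IF S_{K+1} is empty THEN OUTPUT <CL(S_1),...,CL(S_K)> and stop.
3. T_{K+2} := T_{K+3} := empty set.
   FOR i = K+1 DOWNTO 1:
      T_i := T_{i+2}.
      WHILE an example of S_i lies outside CL(T_i), add it to T_i.
4. Remove T_1 and T_2 from S and GOTO 1.
```
Figure 1: Algorithm SharedLadder.

Algorithm BorrowAndMerge (Figure 2) first runs Phase 2 of Auer's algorithm, with about $\epsilon K/4$ more shells than it may output. It then gets rid of the borrowed shells by merging away sparsely populated rings.

```
Input: sample S, numbers K, s, eps.
0. r := floor(eps*K/8),  k := K+s+2r+1.
1. FOR i = 1,...,k:
      B_i := a basis of the examples of S which have label l_i,
             belong to none of B_1,...,B_{i-1}, and
             (if i > 1) lie in CL(B_{i-1}).
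2. IF B_k is non-empty THEN remove B_1,...,B_k from S and GOTO 1.
3. H := <CL(B_1),...,CL(B_{k-1})>.
4. REPEAT r times:
      delete the two consecutive shells H_i, H_{i+1} for which
      H_i \ H_{i+1} contains the fewest examples of the input.
5. OUTPUT H.
```
Figure 2: Algorithm BorrowAndMerge.

The learner runs both algorithms and returns the hypothesis with fewer errors on the sample.

**Theorem 2.1** *Let $\mathcal C$ be intersection-closed with VC-dimension $d$ and mistake bound $M\le\infty$. Let $K\ge1$ and $s\ge0$ be integers, and let $0<\epsilon,\delta<1$. The learner $(\epsilon,\delta)$-learns $\mathcal C^{(K)}$ with hypotheses from $\mathcal C^{(K+s)}$ at every noise rate*

$$\eta\le\frac{\epsilon}{300\,\min\{M,\ h(d,K,s,\epsilon)\}}.$$

*A sample of size $m=O\big(\frac{d(K+s)}{\epsilon}\ln\frac{2}{\epsilon\delta}\big)$ suffices. The running time is polynomial in $m$ and in the time needed to compute a closure and test membership in it.*

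**Remark 2.2** *Since $h\le d(1+1/\epsilon)$, proper learning is always possible at a rate of order $\epsilon^2/d$, however large $K$ is. For monomials and linear sub-spaces it is possible at a rate of order $\epsilon/d$.*

### 2.1 Proof of Theorem 2.1

Suppose that the target misclassifies at most $N$ of the $m$ examples. We first bound the errors of both hypotheses on the sample.

In SharedLadder the closures $\mathrm{CL}(S_i)$ decrease, so $S_{i+2}\subseteq S_i$. By downward induction, $T_i\subseteq S_i$ and $\mathrm{CL}(T_i)=\mathrm{CL}(S_i)$. Thus $T_1,\dots,T_{K+1}$ is a ladder contained in $T_1\cup T_2$, and by Lemma 1.3 it contains one of the $N$ examples.

Each example of $T_1$ lies outside the closure of those added to it earlier, counting the ones inherited from $T_3,T_5,\dots$. Hence $|T_1|\le M$, and likewise $|T_2|\le M$. So at most $2MN$ examples are removed in total. The output is correct on all remaining examples, because an example of level $j$ and label $\ell_{j+1}$ would belong to $S_{j+1}$.

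In BorrowAndMerge put $s'=s+2r$. Each removed ladder consists of disjoint sets. It has at most $d(K+s'+1)$ examples, and by Lemma 1.3 at least $(s'+1)/2$ of them contradict the target. Since

$$s+1+\epsilon K\le s+9+8r\le9(s'+1),$$

the number of removed examples is at most $2d(1+\frac{K}{s'+1})N\le18hN$.

The hypothesis of Step 3 is correct on every remaining example outside the final bases. Indeed, such an example with level $j$ and label $\ell_{j+1}$ would lie in $\mathrm{CL}(B_{j+1})$. The final bases hold at most $d(K+s')\le2d(K+s)$ examples.

Deleting $H_i$ and $H_{i+1}$ changes labels only in $H_i\setminus H_{i+1}$. Before each deletion there are at least $K+1$ such rings, and they are disjoint. Step 4 therefore adds at most $rm/(K+1)\le\epsilon m/8$ errors, and it leaves $K+s$ shells.

With $g=\min\{M,h\}$, the returned hypothesis makes at most

$$18gN+2d(K+s)+\epsilon m/8 \tag{2}$$

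errors on the sample. Take the constant in the sample size sufficiently large. As $g\le2dK$, the Chernoff bound shows that with probability at least $1-\delta/2$ the adversary supplies at most $\epsilon m/(150g)$ examples. Then (2) is at most $3\epsilon m/8\le\epsilon m'/2$, where $m'\ge149m/150$ is the number of other examples.

Conditioned on their positions, these $m'$ examples are independent draws from $\mathcal D$. We apply the following bound ([2], see [3, Lemma 2.4]). Let a hypothesis class have VC-dimension $V$, and let $m'\ge\frac{32}{\epsilon}(V\ln\frac{192}{\epsilon}+\ln\frac8\delta)$. Then with probability at least $1-\delta/2$, every hypothesis with at most $\epsilon m'/2$ errors on $m'$ noise-free examples has error below $\epsilon$. By Lemma 1.2 we have $V\le d(K+s)$, which proves correctness.

Both algorithms remove an example in every round but the last, which gives the time bound. □

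### 2.2 Discussion and related results

At $s=K$, Theorem 2.1 recovers the order of Auer's rate, with a worse constant. The option of varying the cut-off in Step 2 is mentioned in [3, Remark 2.2]. The shared ladder and the merging step are our additions. The general conversion of Kearns and Li [14] also gives a proper learner, but its rate is again $\epsilon/(Kd)$ up to logarithmic factors.

Better rates are known for a single monomial. Awasthi, Blum, and Sheffet [4] approximate the optimal error within a factor $d^{1/3+\alpha}$ for every $\alpha>0$. Chlamtáč, Makarychev, and Vakilian [6] obtain the factor $\tilde O(d^{1/3})$ with proper hypotheses.

Without a time bound, every rate below $\epsilon/(1+\epsilon)$ can be tolerated by minimizing disagreements [14, 3]. For rectangles, dynamic programming over consecutive shells does this in time $Km^{O(d)}$. A lower bound must therefore be computational, and it must let the dimension grow.

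## 3 Optimality of the trade-off

Fix constants $0<\gamma\le\beta\le1$. Let $K$, $1/\epsilon$, and $s$ be integer-valued functions of $d$ which are computable in time polynomial in $d$. We allow any $s\ge0$, including $s=\infty$. We assume that for large $d$ both $K$ and $1/\epsilon$ lie between $d^\beta$ and $d^{1/\beta}$.

**Theorem 3.1** *Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm $(\epsilon,\frac13)$-learns $\mathcal R_d^{(K)}$ with hypotheses from $\mathcal R_d^{(K+s)}$ at noise rate*

$$\eta=d^\gamma\cdot\frac{\epsilon}{h(d,K,s,\epsilon)}.$$

**Theorem 3.2** *Let $\mathcal C$ be the class of monomials over $d$ variables or of linear sub-spaces of $\mathbf Z_3^d$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm $(\epsilon,\frac13)$-learns $\mathcal C^{(K)}$ with hypotheses from $\mathcal C^{(\infty)}$ at noise rate $\eta=d^\gamma\epsilon/d$.*

**Remark 3.3** *Let $K=1/\epsilon$ be a large power of $d$. Theorem 3.1 then excludes proper learners for rectangles with tolerance $\epsilon/(K^{0.99}\,\mathrm{poly}(d))$. It also excludes tolerance $\epsilon/\mathrm{poly}(d)$ with $K+K^{0.99}$ shells, although $2K$ shells give tolerance $\Omega(\epsilon/d)$.*

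The idea of the proof is to let nested rectangles evaluate a monotone circuit. Coordinates serve as reusable memory and shells as time, so a circuit with almost $Kd$ inputs fits. Misclassifying an example switches on a node of the circuit, and the hypothesis saves two shells if the output is switched on. To defeat spare shells we place many copies of the circuit in a row and show that every saved pair of shells has to be paid for separately.

### 3.1 Circuits with a gap

We start with a tool. It combines Umans's idea of encoding a witness by a disperser [17] with hashing inside a monotone circuit, as used by Marx [15]. The piecewise recovery of the witness resembles the decoding in [16]. A set of inputs *satisfies* a circuit if the output is true when exactly these inputs are true.

**Lemma 3.4** *For every fixed $\zeta>0$ there is a polynomial-time map from 3-CNF formulas $\varphi$, with $\nu$ variables ($\nu$ large) and between $1$ and $\nu$ clauses, to circuits $\Gamma$ of AND and OR gates with $n$ inputs such that:*

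1. *if $\varphi$ is satisfiable, then some set of at most $t$ inputs satisfies $\Gamma$;*
2. *otherwise every set satisfying $\Gamma$ has at least $A$ inputs.*

*The integers $n\ge\nu$, $t\le n^\zeta$, and $A\in[n^{1-\zeta},n]$ depend only on $\nu$.*

**Proof.** We use the expanders of Guruswami, Umans, and Vadhan [12, Theorem 3.3]. Let $I$ be irreducible of degree $\nu$ over $\mathbf F_q$. For a polynomial $u$ of degree less than $\nu$ and $y\in\mathbf F_q$, put

$$E_y(u)=\big((u^{\theta^j}\bmod I)(y)\big)_{0\le j<k}\in\mathbf F_q^k .$$

Their theorem states that every set $U$ of at most $\theta^k$ such polynomials satisfies

$$|\{(y,E_y(u)):y\in\mathbf F_q,\ u\in U\}|\ge\big(q-(\nu-1)(\theta-1)k\big)\,|U|. \tag{3}$$

Choose powers of two $\theta\in[\nu^k,2\nu^k)$ and $q\in[k\nu\theta,2k\nu\theta)$. Then the right side of (3) is at least $|U|$, each $E_y$ is additive, and $I$ can be found in polynomial time [19]. Put $A=\theta^k$, $t=\nu q$, and $n=\nu q^{k+1}$. For $\nu\ge4k$ we have

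$$t\le\nu^{k+3},\qquad \nu^{k^2}\le A\le n\le\nu^{k^2+3k+3},$$

so a large constant $k$ gives the stated bounds. We read bit strings of length at most $\nu$ as coefficient vectors, padded with zeros.

*The inputs* are $z(i,y,\sigma)$ for $1\le i\le\nu$, $y\in\mathbf F_q$, and $\sigma\in\mathbf F_q^k$. Given a set $Z$ of inputs, let $\mathcal L_i$ consist of the strings $u\in\{0,1\}^i$ such that $z(j,y,E_y(u_1\dots u_j))\in Z$ for all $j\le i$ and all $y$. By (3), $|Z|<A$ implies $|\mathcal L_i|<A$ for all $i\ge1$.

*The gates* refer to strings by fingerprints. Fix a prime $Q$ between $\nu^2A^2$ and $2\nu^2A^2$, and for $\rho\in\mathbf Z_Q$ let $\Phi_\rho(u)=\sum_ju_j\rho^j \bmod Q$. A *tracker* is either one of the functions $E_y$ or, for a clause of $\varphi$, the bit which says whether the partial assignment $u$ makes a literal of this clause true. Each tracker $f$ has a range of polynomial size and an efficient update rule $f(ub)=f_i(f(u),b)$, where $b$ is a bit and $i=|u|+1$.

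The gate $G_\rho(i,a,f,\sigma)$ is intended to say that some $u\in\mathcal L_i$ has $\Phi_\rho(u)=a$ and $f(u)=\sigma$. For $i=0$ it is the corresponding constant. For $i\ge1$ let

$$O_\rho(i,a,b)=\bigwedge_y\bigvee_\sigma\Big[G_\rho(i-1,a,E_y,\sigma)\wedge z\big(i,y,(E_y)_i(\sigma,b)\big)\Big],$$

$$G_\rho(i,a',f,\sigma')=\bigvee_{\substack{a,b,\sigma:\ a+b\rho^i=a'\\ f_i(\sigma,b)=\sigma'}}\Big[O_\rho(i,a,b)\wedge G_\rho(i-1,a,f,\sigma)\Big].$$

The output is $\bigwedge_\rho\bigvee_a\bigwedge_fG_\rho(\nu,a,f,1)$, where $f$ ranges over the trackers of the clauses.

By induction on $i$, every $u\in\mathcal L_i$ makes all gates $G_\rho(i,\Phi_\rho(u),f,f(u))$ true. So the $t$ inputs belonging to the prefixes of a satisfying assignment satisfy the circuit.

Conversely, let $Z$ satisfy the circuit with $|Z|<A$. Two different strings of equal length have the same fingerprint for at most $\nu$ values of $\rho$. Hence some $\Phi_\rho$ is injective on every $\mathcal L_i$. We claim that for this $\rho$ every true gate $G_\rho$ has its intended meaning.

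For the induction step, let $O_\rho(i,a,b)$ and $G_\rho(i-1,a,f,\sigma)$ be true. There is exactly one $u\in\mathcal L_{i-1}$ with fingerprint $a$, and all true gates $G_\rho(i-1,a,\cdot,\cdot)$ describe this $u$. Thus $f(u)=\sigma$, and $z(i,y,E_y(ub))\in Z$ for all $y$. So $ub\in\mathcal L_i$ is the required string. At the output, the claim and injectivity yield a single string of $\mathcal L_\nu$ which satisfies all clauses.

Finally, take the OR of the output with the AND of all inputs. This preserves properties 1 and 2 and makes the function non-constant, so the constants can be eliminated. □

By inserting identity gates we arrange the gates of $\Gamma$ in $J$ layers of at most $J$ gates each, where $J\ge n$ is a fixed polynomial in $\nu$. Each layer reads only the preceding one, the first reads the inputs, and the last contains only the output.

A *priced circuit* $\Lambda$ has layers $1,\dots,D$, some possibly empty, and its last layer consists of the output node. Each node has a positive integer price. It is either a source, which may lie in any layer, or an AND or OR gate with predecessors in the preceding layer.

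We describe gates by their *supports*. An AND gate has one support, the set of its predecessors. An OR gate has a singleton support for each predecessor. A source has none. When a set $P$ of nodes is *bought*, a node *fires* if it is in $P$ or if all members of one of its supports fire. Let $\mathrm{opt}(\Lambda)$ be the least total price of a set which makes the output fire.

We call $D$ the *depth*. The *width* is the largest number of nodes in a layer, and the *load* is the largest total price of a layer. For width $w$, at most $2w$ different supports lie in any one layer.

We now compose $\Gamma$ with itself, as in [1], while controlling width, depth, and load separately.

**Lemma 3.5** *For bounded integers $L_1,L_2\ge0$ and $L=L_1+L_2$, one can construct in polynomial time a priced circuit $\Lambda$ with fan-in and fan-out at most $J$ and*

$$\text{width}\le(L+1)Jn^{L_1},\qquad\text{depth}\le(L+1)Jn^{L_2},\qquad\text{load}\le(L+1)Jn^{L},$$

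*such that $\mathrm{opt}(\Lambda)\le t^L$ if $\varphi$ is satisfiable, and $\mathrm{opt}(\Lambda)\ge A^L$ otherwise.*

**Proof.** Let $\Lambda_0$ be one source of price $1$. To obtain $\Lambda_j$, feed the outputs of $n$ copies of $\Lambda_{j-1}$ into a copy of $\Gamma$. For $j\le L_1$ the $n$ copies stand side by side in the same layers. For $j>L_1$ they occupy consecutive blocks of layers, and identity gates carry their outputs to the end of the last block. All new nodes get the price $A^j\le n^j$. We take $\Lambda=\Lambda_L$.

No layer receives more than $J$ new nodes. So the pair $(w,D)$ of width and depth grows to at most $(nw+J,\,D+J)$ in the first case and $(w+J,\,nD+J)$ in the second. In both cases the load $p$ grows to at most $np+Jn^j$. This gives the three bounds.

If $\varphi$ is satisfiable, it suffices to fire the outputs of $t$ suitable copies. Otherwise one must buy a new node or fire the outputs of at least $A$ disjoint copies. The bounds on opt follow by induction. □

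### 3.2 From features to examples

We describe our samples abstractly. A finite set of *features* is partitioned into $\chi$ linearly ordered *chains*, where $2\chi\le d$. An *item* $v$ has a label and a price, and it *holds* a set $F(v)$ of features. Each item is represented by a few examples, which carry its label and whose weight is its price.

For rectangles, number the features of each chain $1,2,\dots$ from the bottom. Let $\boldsymbol x(v)\in\mathbf R^\chi$ list for each chain the largest number of a feature held by $v$, or $0$ if there is none. The examples of $v$ are $(\boldsymbol x(v),\boldsymbol 0)$ and $(\boldsymbol 0,\boldsymbol x(v))$, padded with zeros to length $d$.

For the other two classes we use only chains of one feature. For monomials we take the same two examples. For linear sub-spaces we take the indicator vector $\boldsymbol 1_{F(v)}$ and the vectors $\boldsymbol 1_{F(v)}+\boldsymbol e_f$ for all but one $f\in F(v)$. Each of these has support exactly $F(v)$, and together they span the coordinate sub-space on $F(v)$.

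**Fact 3.6** *All three representations have the following properties.*

1. *If $V$ is a non-empty set of items and $F(v)\subseteq\bigcup_{u\in V}F(u)$, then the examples of $v$ lie in the closure of the examples of $V$.*
2. *Let $\tau$ map features to $\{0,1,\dots,\infty\}$ such that $\tau(f)\ge\tau(f')$ whenever $f$ is below $f'$ in a chain. For every $k$ there is a concept in $\mathcal C^{(k)}$ in which all examples of each item $v$ have level $\min\{k,\min_{f\in F(v)}\tau(f)\}$.*

**Proof.** For rectangles and monomials, the closure in part 1 has the interval from $0$ to the largest number held in a chain, in both coordinates of that chain. For sub-spaces it is the coordinate sub-space on $\bigcup_{u\in V}F(u)$.

For part 2, the features with $\tau\ge j$ form an initial segment of each chain. Let the $j$-th shell have the interval from $0$ to the length of this segment in both coordinates of the chain. For sub-spaces let it be the coordinate sub-space on these features. An example of $v$ lies in this shell exactly if $\tau\ge j$ on $F(v)$. □

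An item is *misclassified* if at least one of its examples is.

### 3.3 Evaluating a circuit with nested rectangles

The following lemma is the core of the proof. The number of chains, and hence the dimension, depends only on the width of the circuit.

**Lemma 3.7** *Let $\Lambda$ have depth $D\ge2$, width at most $w$, and load at most $p$, and let $c,W\ge1$ be integers. One can efficiently construct items over $4w+2$ chains, of total price at most $c(D+2)(p+W)$, with the following properties for rectangles.*

1. *Some concept with $cD$ shells misclassifies items of total price at most $c\cdot\mathrm{opt}(\Lambda)$, and is correct on an item specified by the construction.*
2. *Every concept with $k$ shells misclassifies items of total price at least*
$$\frac{c(D+2)-k}{2}\cdot\min\{W,\mathrm{opt}(\Lambda)\}.$$

**Proof.** Place $c$ copies of $\Lambda$ one after another, each followed by two new layers called *gaps*. This gives $R=c(D+2)$ layers. Add to each layer $i$ a *guard* $g_i$ of price $W$. Give every node of a layer $i\ge2$, including its guard, the additional support $\{g_{i-1}\}$. If the output $o$ of a copy lies in layer $i$, give $g_{i+1}$ also the support $\{o\}$.

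The features are the pairs $(i,j)$ with $0\le i\le R$ and $0\le j\le2w$. There is one chain for each $j$ and each parity of $i$, in which $(i+2,j)$ lies below $(i,j)$. Identify the supports lying in layer $i$ with distinct features $(i,j)$, such that $\{g_i\}$ is $(i,0)$.

Each node $v$ of layer $i$ becomes an item with label $\ell_i$ and with its own price. It holds the feature $(i-1,0)$, its supports, and the supports of which it is a member. The guard $g_i$ also holds all features $(i',j)$ with $i'>i$. The specified item is $g_1$.

*Part 1.* Let $P$ be an optimal purchase for $\Lambda$. Call a node of a copy *early* if it fires in $\Lambda$ when $P$ is bought. Guards are not early. Call a feature early if it is a support consisting of early nodes. In particular, no feature of layer $0$ or of a gap is early.

Let $e(i)$ be $i$ minus twice the number of outputs in layers before $i$. Then $e(i)\equiv i\pmod 2$, and $1\le e(i)\le cD$ for $1\le i\le R$. Define

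$$\tau(i,j)=\begin{cases}e(i)-1&\text{if }(i,j)\text{ is early,}\\ e(i)+1&\text{otherwise.}\end{cases}$$

For $r\in\{1,2\}$ we claim

$$\tau(i+r,j)\ge e(i)+r-1. \tag{4}$$

This is clear if $e(i+r)=e(i)+r$. Otherwise $e(i+r)=e(i)+r-2$ and layer $i+r$ is a gap, so (4) holds with equality.

By (4) we have $\tau(i+2,j)\ge\tau(i,j)$, so Fact 3.6 applies with $k=cD$. It also follows that all features of layers after $i$ have $\tau\ge e(i)$. We compute the level of a node $v$ of layer $i$.

Suppose first that layer $i-1$ contains no output of a copy. Then its early features have $\tau=e(i)-2$, and its other features, including $(i-1,0)$, have $\tau=e(i)$. If $v$ is not early, it holds no early feature of layers $i-1$ and $i$, so its level is $e(i)$. If $v$ is early but not bought, it has an early support, so its level is $e(i)-2$.

Suppose now that layer $i-1$ contains an output $o$. Then $v=g_i$. The early support $\{o\}$ has $\tau=e(i-1)-1=e(i)$, and no other feature of $g_i$ has a smaller value. So the level is $e(i)$.

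In all these cases the level has the parity of $i$. Only the $c$ copies of $P$ can be misclassified.

*Part 2.* Fix a concept with $k$ shells. For a node $v$ of layer $i$, let $\lambda(v)$ be the least level of its examples, and define its *lead* as $a(v)=\lceil(i-\lambda(v))/2\rceil$. For $r\ge1$ let

$$U_r=\{v:a(v)\ge r\},\qquad P_r=\{v:v\text{ is misclassified and }a(v)=r\}.$$

We claim that *every $v\in U_r$ belongs to $P_r$ or has a support contained in $U_r$.*

Let $v\in U_r$ lie in layer $i$ and have no such support. If $i\ge2$, choose from each support of $v$ a member $u\notin U_r$. Each chosen node has $\lambda(u)\ge i-2r+1$. Together they hold all features of $v$ in layer $i-1$. One of them is $g_{i-1}$, which holds all features of later layers. By Fact 3.6, every shell containing their examples also contains those of $v$, so

$$\lambda(v)\ge i-2r+1.$$

For $i=1$ this inequality holds because $\lambda(v)\ge0$. On the other hand, $a(v)\ge r$ means $\lambda(v)\le i-2r+1$. Thus equality holds. This level has the wrong parity and gives $a(v)=r$, so $v\in P_r$. The claim is proved.

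Now let $1\le r\le a(g_R)$, and let $g_i$ be the first guard in $U_r$. If $g_i\in P_r$, then $P_r$ has price at least $W$. Otherwise, by the claim, layer $i-1$ contains the output $o$ of a copy and $o\in U_r$. No guard in the layers before $i$ belongs to $U_r$. So every node of this copy which is in $U_r$ either lies in $P_r$ or has one of its original supports inside $U_r$. By induction over the layers, buying the part of $P_r$ in this copy fires $o$. Hence $P_r$ has price at least $\mathrm{opt}(\Lambda)$.

The sets $P_r$ are disjoint and $a(g_R)\ge(R-k)/2$, which proves part 2. □

### 3.4 Hypotheses with many spare shells

When $h$ is close to $d$ we need not reuse coordinates, but the hypothesis may have any number of shells. For this case we modify the construction so that a hypothesis which does not pay enough cannot exist at all.

**Lemma 3.8** *Let $\Lambda$ have even depth $D$, width at most $w$, load at most $p$, and fan-in and fan-out at most $J$. One can efficiently construct items over at most $2wD+1$ one-element chains, with total price at most $2Dp$ and at most $2J+1$ features per item, such that for all three classes:*

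1. *some concept with $D+2$ shells misclassifies items of total price at most $\mathrm{opt}(\Lambda)$, and is correct on an item specified by the construction;*
2. *every concept in $\mathcal C^{(\infty)}$ misclassifies items of total price at least $\mathrm{opt}(\Lambda)$.*

**Proof.** The features are the supports and one further feature $*$. A node $v$ of layer $i$ gives two items, both with the price of $v$. The item $v$ has label $\ell_i$ and holds its supports and the supports containing $v$. Its *twin* $v'$ has label $\ell_{i+1}$ and holds the supports containing $v$. In addition, $*$ is held by all positive items and by the output $o$, which is negative. The specified item is $o'$.

For part 1 define early nodes and supports from an optimal purchase, as before. Put $\tau=i+1$ on the early supports in layer $i$, $\tau=\infty$ on the other supports, and $\tau(*)=D+1$. Apply Fact 3.6 with $k=D+2$.

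An early node of layer $i$ which is not bought has level $i$. The twin of a node of layer $i$ has level $i+1$ if it holds an early support. All other twins, and all nodes which are not early, have level $D+1$ if they are positive and $D+2$ if they are negative. Thus only bought nodes can be misclassified.

For part 2 buy all nodes $v$ such that $v$ or $v'$ is misclassified. Suppose that $o$ does not fire. Consider the nodes which do not fire, together with their twins. All these items are classified correctly.

Any support held by one of them contains a node $u$ which does not fire. It is therefore held by both $u$ and $u'$, which have opposite labels. Likewise $*$ is held by $o$ and $o'$. By Fact 3.6, the positive and the negative examples of these items have the same closure. Alternating the two sets gives arbitrarily long ladders without errors, contrary to Lemma 1.3 (compare [3, Lemma 1.4]). Hence $o$ fires, and the purchase has price at least $\mathrm{opt}(\Lambda)$. □

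### 3.5 Proof of Theorems 3.1 and 3.2

We will map $\varphi$ in polynomial time to a dimension $d$, a weighted sample of total weight $Z$, and a number $Y$ such that:

* (a) $2\epsilon Z\le Y$;
* (b) if $\varphi$ is satisfiable, then some concept in $\mathcal C^{(K)}$ errs on weight at most $Y\eta/(2\epsilon)$ and is correct on a specified example;
* (c) otherwise every admissible hypothesis errs on weight at least $Y$.

This suffices, by the usual simulation [14]. Increase the weight of the specified example until the total weight is $Y/(2\epsilon)$, and let $\omega$ be the normalized weights. Run the learner, within its time bound, on draws from $\omega$. Accept if it returns an admissible hypothesis of $\omega$-error less than $2\epsilon$.

By (c) no unsatisfiable formula is accepted. For a satisfiable formula, the concept in (b) has $\omega$-error $\eta_0\le\eta\le\epsilon$. Let $\mathcal D$ be $\omega$ conditioned on the examples which this concept classifies correctly. An adversary with rate $\eta$ can turn draws from $\mathcal D$ into draws from $\omega$. So with probability at least $2/3$ the hypothesis has $\omega$-error less than $\epsilon+\eta_0\le2\epsilon$. Hence 3-SAT is in RP.

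*Parameters.* Fix an integer $\mu\ge11/\gamma$ and apply Lemma 3.4 with $\zeta=\beta/(2\mu)$. By adding unused variables we may assume that $\nu$ is large and at least the number of clauses. Put

$$\Delta=J^2,\qquad d=\Delta^\mu,\qquad\kappa=\frac{K}{s+1+\epsilon K}.$$

Then $h=d(1+\kappa)$ and $d^\beta\ge d^\gamma\ge\Delta^{11}$. Let $L_1$ be maximal with $n^{L_1}\le d/\Delta^2$. If $\kappa\ge\Delta^4$, let $L_2$ be maximal with $n^{L_2}\le\kappa/\Delta^4$. Otherwise let $L_2=0$.

We have $n^L\le d^{2/\beta}$. Since $n\ge\nu$ and $d$ is polynomial in $\nu$, the number $L$ is bounded by a constant. Thus $(L+1)J<\Delta$, and also $n^{\zeta L}\le\Delta$. Take $\Lambda$ from Lemma 3.5 and put $W=A^L$. Then

$$t^L\le\Delta,\qquad W\ge n^L/\Delta,\qquad\text{load}\le\Delta^2W,\qquad\text{width}\le d/\Delta,\qquad n^{L_1}\ge d/\Delta^3. \tag{5}$$

*Case 1: $\kappa\ge\Delta^4$.* Here $n^{L_2}\ge\kappa/\Delta^5$, so $W\ge d\kappa/\Delta^9\ge h/(2\Delta^9)$. The depth of $\Lambda$ is at most $\kappa/\Delta^3$. Put

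$$c=\lfloor\Delta^3(s+1+\epsilon K)\rfloor,\qquad D=\lfloor K/c\rfloor .$$

Then $c\ge2s$, $c\ge\Delta^3\epsilon K$, and $D\ge\lfloor\kappa/\Delta^3\rfloor\ge2$. Pad $\Lambda$ to depth $D$ with empty initial layers and apply Lemma 3.7. By (5) the $8w+4$ coordinates fit into dimension $d$. Let $Y=cW/4$.

Each item has two examples, so $Z\le2c(D+2)(\Delta^2+1)W\le8K\Delta^2W$. Hence $2\epsilon Z\le16cW/\Delta\le Y$, which is (a).

If $\varphi$ is satisfiable, a concept with $cD\le K$ shells errs on weight at most

$$2c\Delta=\frac{8\Delta}{W}\,Y\le\frac{16\Delta^{10}}{h}\,Y\le\frac{d^\gamma}{2h}\,Y=\frac{\eta}{2\epsilon}\,Y,$$

which is (b).

Finally, $K+s\le cD+c+c/2$, so $(c(D+2)-K-s)/2\ge c/4$. If $\varphi$ is unsatisfiable, then $\mathrm{opt}(\Lambda)\ge W$, and part 2 of Lemma 3.7 gives (c).

*Case 2: $\kappa<\Delta^4$.* Here $h\le2d\Delta^4$ and $W\ge d/\Delta^4$. Make the depth $D$ even by adding an empty first layer if necessary. Then $D\le\Delta$ and $wD=O(J^2d/\Delta^2)=O(d/\Delta)$. So the items of Lemma 3.8 fit into dimension $d$, and $D+2\le K$. Let $Y=W$.

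Each item has at most $\Delta$ examples, so $Z\le2\Delta^4W$. Since $\epsilon\le\Delta^{-11}$, this gives (a). If $\varphi$ is satisfiable, the concept of Lemma 3.8 errs on weight at most

$$\Delta^2\le\frac{\Delta^6}{d}\,Y\le\frac{2\Delta^{10}}{h}\,Y\le\frac{\eta}{2\epsilon}\,Y,$$

which is (b). Part 2 of that lemma gives (c). This proves Theorem 3.1.

For Theorem 3.2 take $s=\infty$. Then $\kappa=0$ and $h=d$, and Case 2 applies to monomials and linear sub-spaces without change. □

### 3.6 Discussion and related results

Kearns and Li [14] related the noise tolerance of proper learners for monomials to the approximability of set cover. Feldman [8] and Feldman, Guruswami, Raghavendra, and Wu [9] proved that even weak learning of monomials is hard at arbitrarily small constant noise rates, when the hypotheses are monomials or halfspaces, respectively. These results concern a target with one shell. They cannot exhibit a loss which grows with $K$ and disappears when the number of shells is doubled.

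The problem in Lemma 3.4 is Minimum Monotone Satisfying Assignment [1, 10]. Dinur and Safra [7] proved it NP-hard to approximate within $2^{\log^{1-o(1)}n}$, already at depth three. Polynomial gaps were derived from conjectures on planted dense subgraphs [5, 6], and the parameterized version is studied in [15, 11]. Our application needs an almost linear gap but no bound on the depth, which is why we included a direct proof. The gap alone does not give the factor $K$. That factor comes from reusing coordinates in Lemma 3.7, and the dependence on $\epsilon$ comes from the bound on the load in Lemma 3.5.

Theorem 2.1 shows why the same construction is impossible for monomials. A Boolean coordinate can be restricted only once along a decreasing sequence of shells, while a real coordinate can be restricted in every shell. The mistake bound $M$ measures the total supply of such restrictions.

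## 4 Conclusion

For nested differences of rectangles, the efficiently tolerable noise rate with $s\le K$ spare shells is

$$\frac{\epsilon}{d}\left(\epsilon+\frac{s+1}{K}\right),$$

up to an arbitrarily small power of $d$, provided that $\mathrm{NP}\ne\mathrm{RP}$ and that $K$ and $1/\epsilon$ are polynomially related to $d$. For $\epsilon\le1/K$, the factor $K$ lost by Auer's proper algorithm is thus inherent, and the tolerance grows essentially linearly with the number of spare shells. For monomials and linear sub-spaces, Auer's rate can be reached with no spare shells at all.

Our lower bounds apply to hypotheses which are nested differences over the same class. They leave open the best rate for arbitrary hypotheses, and the best dependence on $d$ when $\epsilon$ is constant.
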